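# A sign condition for the long-time optimality of steady controls for Burgers' equation with small viscosity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when steady controls are optimal over long horizons for the viscous Burgers' equation with zero Dirichlet data, a control acting on an interval, and a time-independent desired state. Suppose that the desired state, of any size, never passes from negative to positive values. Then the optimal long-time mean cost and the optimal steady cost have the same limit as the viscosity tends to zero. When the control interval is smaller than the domain, this condition is sharp. Every other finite sign pattern is realized by a smooth desired state for which periodic controls beat all steady controls, by a margin that is uniform for bounded viscosities and stable under perturbation of the desired state. When the control acts everywhere, the same failure is proved for every pattern with at least two sign changes. In that case the single pattern $(-,+)$ remains undecided.

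## 1 Introduction

In flow control, a fixed profile often has to be maintained for a long time. It is then customary to replace the evolution problem by its steady version. The justification of this step is known as the turnpike property [11], and Burgers' equation is the simplest model in which it can be tested against nonlinear convection.

Volkwein [12] analyzed distributed control of this equation on a finite horizon. Mohammadizadeh, Tehrani and Noori Skandari [6] solved the optimality system by a Chebyshev pseudo-spectral method. All their desired states are time-independent, and two of their examples have a long horizon. Porretta and Zuazua [8] obtained a turnpike theorem for semilinear heat equations with small data, and Zamorano [13] treated the two-dimensional Navier–Stokes equations under smallness conditions. Pighin [7] proved that, for monotone semilinear heat equations controlled everywhere, the optimal mean cost tends to the steady one for every bounded desired state. Esteve-Yagüe et al. [4] listed large data and convective nonlinearities among the open directions. Recently, Trélat, Zeng and Zhang [10] established exponential turnpike estimates for Burgers' equation with arbitrary initial states and small desired states.

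These results do not cover Burgers' equation with a fixed desired state and small viscosity, which is the regime of the computations in [6]. We show that this regime is governed by the order of the signs of the desired state.

If no negative value precedes a positive one, steady controls are optimal in the limit of infinite horizon followed by vanishing viscosity (Theorem 1). No smallness is assumed, and all examples of [6] are covered. For every other finite sign pattern there is a desired state for which periodic controls are strictly better (Theorem 2). The only case left open is the pattern $(-,+)$ with control on the whole domain. In particular, Pighin's theorem has no analogue for Burgers' equation, even with control everywhere.

The proofs use several known ideas: convex entropies [5], the inviscid form of Dirichlet conditions [1], and auxiliary functions for bounding time averages [9]. Convexity in the flux $y^2/2$ is also exploited by Brenier [3], and improving a steady optimum by small oscillations goes back to periodic control theory [2]. The new ingredients are an entropy assembled from value functions of the steady problem, and the use of a shock as a reservoir.

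Section 2 states the problem, and Section 3 studies steady states for small viscosity. The two theorems are proved in Sections 4 and 5. Sections 6 and 7 contain examples and conclusions.

## 2 Optimal control problem of Burgers' equation

Let $\Omega=(a,b)$, and let $\omega=(c,d)\subset\Omega$ be nonempty, possibly equal to $\Omega$. Let $\alpha,\nu>0$, $z\in L^2(\Omega)$ and $y_0\in L^\infty(\Omega)$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. The problem is

$$\text{Minimize}\quad J_T[y,u]=\frac12\int_0^T\big(\|y-z\|^2+\alpha\|u\|^2\big)\,dt \tag{1}$$

subject to

$$y_t+yy_x-\nu y_{xx}=u,\qquad u=0\ \text{ outside }\omega,\qquad y(t,a)=y(t,b)=0, \tag{2}$$

and $y(0,\cdot)=y_0$. A *process* is a weak solution $(y,u)$ of (2) with $u\in L^2$ and $y\in L^2(H^1_0)\cap H^1(H^{-1})$ on bounded time intervals. Optimal processes exist [12]. A process is *steady* if it does not depend on $t$. Put $\langle f\rangle=T^{-1}\int_0^Tf\,dt$ and

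$$\underline A_\nu=\liminf_{T\to\infty}\frac{\min J_T}{T},\qquad \overline A_\nu=\limsup_{T\to\infty}\frac{\min J_T}{T},\qquad S_\nu=\inf_{\text{steady}}\frac12\big(\|y-z\|^2+\alpha\|u\|^2\big).$$

Two elementary facts will be used.

- The number $\sqrt{2J_T/T}$ is a Hilbert distance from $(y,u)$ to $(z,0)$. Hence it is $1$-Lipschitz in $z$, and so are $\sqrt{2\underline A_\nu}$, $\sqrt{2\overline A_\nu}$ and $\sqrt{2S_\nu}$.
- The *reflection* $x\mapsto a+b-x$, $(y,u,z)\mapsto-(y,u,z)$ maps the problem to one of the same form.

**Definition 1.** The function $z$ satisfies the *sign condition* if, for some $m\in[a,b]$, we have $z\ge0$ a.e. on $(a,m)$ and $z\le0$ a.e. on $(m,b)$. It has the alternating *sign pattern* $(\sigma_1,\dots,\sigma_n)$ if $\Omega$ splits into $n$ consecutive intervals, on the $j$th of which $\sigma_jz\ge0$ and $z\not\equiv0$.

The patterns satisfying the sign condition are $(+)$, $(-)$ and $(+,-)$.

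**Lemma 1.** Let $(y^*,u)$ be a bounded process on $(0,\infty)$, and let $y$ be the state with the same control and initial value $y_0$. Then $\|y(t)-y^*(t)\|\to0$ as $t\to\infty$.

*Proof.* For large $C$, the functions $C(x-a+1)$ and $-C(b-x+1)$ are a supersolution and a subsolution. Thus $y$ is bounded. Put $v=(y+y^*)/2$ and $\Theta=2e^{k(b-a)}-e^{k(x-a)}$, with $k>\sup|v|/\nu$. Kato's inequality gives

$$\frac{d}{dt}\int|y-y^*|\Theta\le\int|y-y^*|(v\Theta'+\nu\Theta'')\le-c_0\int|y-y^*|\Theta$$

for some $c_0>0$. So the bounded function $y-y^*$ tends to zero in $L^1$, and hence in $L^2$. ∎

## 3 Steady states for small viscosity

**Definition 2.** A *path* on a real interval is an $H^1$ function whose derivative vanishes a.e. outside $\omega$. Let $\mathcal Y$ be the set of functions

$$y=\operatorname{sgn}(s-x)\sqrt{2W},$$

where $s\in[a,b]$ and $W\ge0$ is a path on $[a,b]$, with $W(a)=0$ if $s>a$ and $W(b)=0$ if $s<b$. Define

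$$E(y)=\frac12\|y-z\|^2+\frac\alpha2\|W'\|^2,\qquad S_0=\min_{\mathcal Y}E. \tag{3}$$

The sublevel sets of $E$ are compact in $L^2$, so the minimum exists. Also, $\sqrt{2S_0}$ is $1$-Lipschitz in $z$.

**Lemma 2.** For every $z$, we have $\limsup_{\nu\to0}S_\nu\le S_0$ and $\limsup_{\nu\to0}\overline A_\nu\le S_0$.

*Proof.* Take a minimizer in (3), and put $Y=\sqrt{2W+\eta}-\sqrt\eta$. As $\eta\to0$, we have $Y\to\sqrt{2W}$ uniformly and $YY'\to W'$ in $L^2$.

Next, approximate $Y'$ in $L^2$ by functions in $C_c^\infty(\omega\setminus\{s\})$ with the same integrals on each side of $s$. This makes $Y$ smooth, preserves $Y(a)$, $Y(b)$ and $k=Y(s)\ge0$, and changes the cost arbitrarily little. Put

$$y_\nu=Y\tanh\frac{k(s-x)}{2\nu}\quad\text{if }k>0,\qquad y_\nu=Y\operatorname{sgn}(s-x)\quad\text{if }k=0 .$$

This smooth function vanishes at $a$ and $b$. It solves the unforced steady equation near $s$ and outside $\omega$. Its control tends uniformly to $YY'$, and $y_\nu\to Y\operatorname{sgn}(s-x)$ in $L^2$. This proves the first inequality, and Lemma 1 gives the second. ∎

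**Definition 3.** A *limit profile* is a pair $(W,y)$, where $W\ge0$ is a path on $[a,b]$ having a zero, $y$ is measurable, $y^2=2W$, and for $x<x'$ in $\Omega$:

- (P1) if $y(x)>0$, then $W$ has a zero in $[a,x]$;
- (P2) if $y(x)<0$, then $W$ has a zero in $[x,b]$;
- (P3) if $y(x)<0<y(x')$, then $W$ has a zero in $[x,x']$.

For $\zeta\in L^2(\Omega)$, put $I_\zeta(y,u)=\frac12\|u\|^2-\int\zeta y$. Let $i_\nu(\zeta)$ be its infimum over steady processes. Let $i_0(\zeta)$ be the infimum of $I_\zeta(y,W')$ over limit profiles.

**Lemma 3.** $\liminf_{\nu\to0}i_\nu(\zeta)\ge i_0(\zeta)$.

*Proof.* For a steady process, put $f=y^2/2-\nu y'$, so that $f'=u$. At a zero of $y$ where $f>0$, we have $y'<0$. Therefore, on any interval where $f>0$, the function $y$ has at most one zero and $\operatorname{sgn}y$ is nonincreasing.

Since $y(a)=y(b)=0$, the function $f$ is not everywhere positive. Since $\int f=\|y\|^2/2\ge0$, it has a zero. Hence $\|f\|_{H^1}+\|y\|^2\le C\|u\|$, and almost minimizing controls are bounded uniformly in $\nu$.

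Take such processes with $\nu\to0$. Along a subsequence, $f\to W$ uniformly and $u\rightharpoonup W'$. Because $\nu\|y'\|^2=\int uy$ is bounded, $y^2/2\to W$ in $L^2$.

On compact subintervals of $\{W>0\}$ the signs are eventually monotone, so a further subsequence of states converges in $L^2$. The limiting sign is nonincreasing on each component of $\{W>0\}$. It is negative on a component containing $a$ and positive on a component containing $b$. These statements give (P1)–(P3), and weak lower semicontinuity finishes the proof. ∎

## 4 Optimality of steady controls

**Theorem 1.** Let $z\in L^2(\Omega)$ satisfy the sign condition. Then, for every $\alpha$, $\omega$ and $y_0$,

$$\lim_{\nu\to0}\underline A_\nu=\lim_{\nu\to0}\overline A_\nu=\lim_{\nu\to0}S_\nu=S_0 .$$

The required lower bound comes from an entropy flux that depends on $x$. Put $L(x,y)=y^2/2-z(x)y$ for $x\in\Omega$, and $L=0$ elsewhere.

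**Definition 4.** A function $\Phi$ on $\mathbb R^2$ is a *calibration* if the following hold.

- (C1) $\Phi(x,y)=\Phi(x,0)+\int_0^y\eta\,p(x,\eta)\,d\eta$, where $\Phi(\cdot,0)$ and $p$ are bounded and $p$ is nondecreasing in its second variable.
- (C2) For every path $\gamma\ge0$ on an interval $[x_1,x_2]$, and for both $y=\sqrt{2\gamma}$ and $y=-\sqrt{2\gamma}$,
$$\Phi(x_2,y(x_2))-\Phi(x_1,y(x_1))\le\int_{x_1}^{x_2}\Big(\frac\alpha2\gamma'^2+L(x,y)\Big)dx .$$
- (C3) On each of the sets $x<a$ and $x>b$, the function $\Phi$ is independent of $x$ and is constant for $y$ near $0$.

Its *value* is $\Phi(b+1,0)-\Phi(a-1,0)$.

**Lemma 4.** If there is a calibration with value $\kappa$, then $\liminf_{\nu\to0}\underline A_\nu$ and $\liminf_{\nu\to0}S_\nu$ are at least $\frac12\|z\|^2+\kappa$.

*Proof.* Consider optimal processes, or almost minimizing steady processes. In both cases $y(0)$ is independent of $T$. Comparison with $u=0$ bounds $J_T/T$ independently of $\nu$ and $T$. The energy identity then gives, for large $T$,

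$$\|y(T)\|\le C\sqrt T,\qquad \nu\langle\|y_x\|^2\rangle\le C. \tag{4}$$

Let $\Phi^\delta,p^\delta,z^\delta$ be convolutions in $x$ with a smooth probability density supported in $(-\delta,\delta)$, with $z$ extended by zero. Put $\omega_\delta=(c+\delta,d-\delta)$.

Fix $\xi$, and fix $y\ne0$ at which $p^\delta(\xi,\cdot)$ is continuous. Apply (C2) to the translates of the short path $\gamma(\xi+h)=y^2/2+vh$, where $v=1_{\omega_\delta}(\xi)p^\delta(\xi,y)/\alpha$. Averaging, dividing by $h$ and letting $h\downarrow0$, we get

$$\Phi^\delta_\xi(\xi,y)+\frac{1_{\omega_\delta}(\xi)}{2\alpha}\,p^\delta(\xi,y)^2\le\frac{y^2}2-z^\delta(\xi)y. \tag{5}$$

At a jump, assign to $p^\delta$ the mean of its one-sided limits. The other terms are continuous in $y$, so (5) then holds for all $y$.

Let $\lambda$ be the increasing affine map of $[a,b]$ onto $[a-\delta,b+\delta]$. Put $\Psi(x,y)=\Phi^\delta(\lambda(x),y)$ and $\pi(x,y)=p^\delta(\lambda(x),y)$. Then $\pi$ and $\pi_x$ are bounded, and $\pi(a,\cdot)$ and $\pi(b,\cdot)$ vanish near $0$. Here and below, subscripts on $\Psi$ and $\pi$ denote partial derivatives.

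Suppose first that $\pi$ is smooth in $y$. Testing (2) with $\pi(x,y(t,x))$ gives

$$\int(\pi u+\Psi_x)\,dx=\kappa+\frac{d}{dt}\int\!\!\int_0^{y}\pi(x,\eta)\,d\eta\,dx+\nu\int(\pi_yy_x^2+\pi_xy_x)\,dx .$$

Since $\pi_y\ge0$, (4) yields

$$\Big\langle\int(\pi u+\Psi_x)\,dx\Big\rangle\ge\kappa-C_\delta\big(\sqrt\nu+T^{-1/2}\big). \tag{6}$$

The constant depends on $\pi$ only through the bounds for $\pi$ and $\pi_x$. Thus (6) holds in general: mollify $\pi$ in $y$ with an even kernel, keep $\Psi(x,0)$ unchanged, and use dominated convergence.

Since $\lambda'\ge1$, Young's inequality and (5) give

$$\frac\alpha2u^2+L(x,y)\ge\frac{\pi u+\Psi_x}{\lambda'}-\frac{\sup p^2}{2\alpha}\,1_{\omega\setminus\lambda^{-1}(\omega_\delta)}-|z-z^\delta\circ\lambda|\,|y| .$$

Integrate and use (6). Then let $T\to\infty$, $\nu\to0$ and $\delta\to0$, in this order. ∎

**Lemma 5.** Let $z$ satisfy the sign condition with $a<m<b$, and let $z$ and $1/z$ be bounded. For every $\varepsilon>0$, there is a calibration with value at least $S_0-\frac12\|z\|^2-3\varepsilon$.

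*Proof.* For $W\ge0$, put

$$F(x,W)=W-|z|\sqrt{2W},\qquad G(x,W)=W+|z|\sqrt{2W}.$$

In $W$, the function $F$ is convex, while $G$ is concave and nonnegative. For $y=\sqrt{2W}$, the cost $L$ equals $F$ on $(a,m)$ and $G$ on $(m,b)$. For $y=-\sqrt{2W}$, the roles are reversed.

*Step 1: three steady problems.* For $s\in\{a,m,b\}$, let $e_s\le0$ be the minimum of $E-\frac12\|z\|^2$ with $s$ fixed, and let $W_s$ be a minimizing path. Moving an interior point $s$ to $m$ does not increase $E$. Hence

$$S_0-\tfrac12\|z\|^2=\min(e_a,e_m,e_b).$$

We claim that

$$e_m\le\max(e_a,e_b). \tag{7}$$

By reflection, we may assume $W_b(m)=\theta W_a(m)$ with $0\le\theta\le1$. The convex functional $\int_m^b(\frac\alpha2W'^2+F)$ vanishes at $0$. It is nonpositive at $W_a$, because $e_a\le0$ and $G\ge0$. So it is nonpositive at $\theta W_a$. Joining $W_b|_{[a,m]}$ to $\theta W_a|_{[m,b]}$ and using $G\ge0$ again gives $e_m\le e_b$.

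*Step 2: an affine function.* Choose $R\ge\sup|1/z|$ with $\|z\|_{L^1}/R\le\varepsilon$. In $F$, replace $\sqrt{2W}$ by its tangent line $RW+1/(2R)$ for $W\le1/(2R^2)$. The resulting function $F_R$ is convex, $C^1$ and Lipschitz in $W\in\mathbb R$, and is nonincreasing for $W\le0$. Moreover,

$$F-|z|/(2R)\le F_R\le F\qquad(W\ge0).$$

Let $w$ minimize $\int_a^b(\frac\alpha2w'^2+F_R(x,w))$ among real paths vanishing at $a$ and $b$, and call the minimum $\Sigma$. Taking the positive part, we may assume $w\ge0$. Then $e_m-\varepsilon\le\Sigma\le e_m$.

By the Euler–Lagrange equation, there is a Lipschitz function $P$ on $[a,b]$ with $P'=\partial_WF_R(x,w)$ on $\Omega$ and $P=\alpha w'$ on $\omega$. Define

$$\ell(x,W)=\int_a^x\Big(\frac\alpha2w'^2+F_R(\xi,w)\Big)d\xi+P(x)\big(W-w(x)\big).$$

Call a function $q(x,W)$ a *subsolution for a cost $H$* if its increment along every path $\gamma$ in its domain is at most $\int(\frac\alpha2\gamma'^2+H(x,\gamma))$. By convexity, $\ell$ is a subsolution for $F_R$. On $W\ge0$, it is therefore one for $F$ and for $G$. Also, $\ell(a,0)=0$ and $\ell(b,0)=\Sigma$.

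*Step 3: positive states to the left of $m$.* Choose $K\ge\max|P|$ with $\|z\|_{L^1}^2/K\le\varepsilon$. For $x\in[a,m]$, define, over real paths,

$$V(x,W)=\inf\Big\{K|\gamma(a)|+\int_a^x\Big(\frac\alpha2\gamma'^2+F_R\Big):\ \gamma(x)=W\Big\}.$$

This is a subsolution for $F_R$, and it is convex in $W$. Adding constants to paths shows that it is uniformly Lipschitz in $W$. Furthermore, $V\ge\ell$, with equality at $W=w(x)$. Put

$$q_+(x,W)=\begin{cases}\ell(x,W),&0\le W\le w(x),\\ V(x,W),&W\ge w(x).\end{cases}$$

Then $q_+$ is convex in $W$. It is a subsolution for $F$. Indeed, if the endpoints of a path lie on the same side of $w$, use $\ell$ or $V$. Otherwise, split the path at a point where it meets $w$.

*Step 4: positive states to the right of $m$.* For $x\in[m,b]$ and $W\ge0$, define

$$U(x,W)=\min\Big\{\int_x^b\Big(\frac\alpha2\gamma'^2+G\Big):\ \gamma\ge0\text{ a path},\ \gamma(x)=W\Big\}.$$

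Replacing $\gamma$ by $(\gamma+h)_+$ shows that $U$ is continuous in $W$. Put

$$\delta_b=(\Sigma-e_b)_++\varepsilon,\qquad r(x,W)=\max\{\ell(x,W),\ \Sigma-\delta_b-U(x,W)\}.$$

As a maximum of two subsolutions for $G$, the function $r$ is a subsolution for $G$.

We show that $r$ is convex in $W$. Suppose $r(x,W)>\ell(x,W)$, and let $\gamma$ be optimal for $U(x,W)$. If $\gamma$ had a zero, we could continue it by zero up to $b$ at no greater cost. The subsolution property of $\ell$ would then give $\Sigma-\ell(x,W)\le U(x,W)$, a contradiction. Thus $\gamma>0$ on $[x,b]$. In particular $W>0$, so that $r(x,0)=\ell(x,0)$. For small $|h|$, concavity of $G$ gives

$$U(x,W+h)\le U(x,W)+h\int_x^b\partial_WG(\xi,\gamma)\,d\xi .$$

So $r(x,\cdot)$ has a local supporting line at $W$. Where $r=\ell$, the function $\ell$ is such a line. A continuous function with a local supporting line at every interior point is convex. Since $\ell\le r\le\max(\ell,\Sigma)$, the slopes of $r$ lie between $P(x)$ and $\max(P(x),0)$.

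*Step 5: matching at $m$.* We claim that

$$V(m,W)+U(m,W)\ge e_b-\varepsilon\qquad(W\ge0). \tag{8}$$

Join two competing paths and take the positive part, which does not increase the cost. Call the result $\gamma$. Replacing $F_R$ by $F$ adds at most $\varepsilon/2$. Replacing $\gamma$ by $(\gamma-\gamma(a))_+$ gives a competitor for $e_b$ and adds at most

$$\|z\|_{L^1}\sqrt{2\gamma(a)}-K\gamma(a)\le\frac{\|z\|_{L^1}^2}{2K}\le\frac\varepsilon2 .$$

This proves (8), and hence $r(m,\cdot)\le V(m,\cdot)$. In particular, the convex function $r(m,\cdot)$ equals $\ell(m,\cdot)$ at both $0$ and $w(m)$, and therefore between them. Thus $r(m,\cdot)\le q_+(m,\cdot)$.

Set $q_+=r$ for $x>m$. The jump at $m$ is downward, so $q_+$ is a subsolution on $[a,b]$ for the cost $L(x,\sqrt{2W})$. It is convex in $W$, with bounded slopes that are at least $P(x)$. It satisfies

$$q_+(x,0)=\ell(x,0),\qquad q_+(b,\cdot)\ge\Sigma-\delta_b .$$

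*Step 6: negative states and the boundary.* Apply Steps 3–5 to the reflected problem, whose affine function is $\Sigma-\ell$. Reflect back and subtract the result from $\Sigma$. This gives a subsolution $q_-$ for the cost $L(x,-\sqrt{2W})$. It is concave in $W$, with bounded slopes that are at most $P(x)$, and

$$q_-(x,0)=\ell(x,0),\qquad q_-(a,\cdot)\le\delta_a:=(\Sigma-e_a)_++\varepsilon .$$

For $x\in[a,b]$ and $\pm y\ge0$, put $\Phi(x,y)=q_\pm(x,y^2/2)$. Extend it by

$$\Phi(x,y)=\max\{\Phi(a,y),\delta_a\}\quad(x<a),\qquad \Phi(x,y)=\min\{\Phi(b,y),\Sigma-\delta_b\}\quad(x>b).$$

The statements about slopes give (C1). The new jumps are downward, so (C2) holds. Since $\delta_a,\delta_b>0$, (C3) holds too.

The value is $\Sigma-\delta_a-\delta_b$. By (7), at most one of $e_a,e_b$ is smaller than $\Sigma$. Hence the value equals $\min(\Sigma,e_a,e_b)-2\varepsilon$, which is at least $\min(e_a,e_m,e_b)-3\varepsilon$. ∎

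*Proof of Theorem 1.* For the desired states of Lemma 5, combine Lemmas 2, 4 and 5. These states are dense in $L^2$ among those satisfying the sign condition. Lipschitz dependence on $z$, which is uniform in $\nu$, gives the general case. ∎

**Corollary 1.** Assume also that $z\ne0$ a.e. and that (3) has a unique minimizer $y^*$. Both assumptions hold if $z>0$ a.e. Then the optimal states satisfy

$$\lim_{\nu\to0}\limsup_{T\to\infty}\langle\|y-y^*\|^2\rangle=0 .$$

*Proof.* If $z>0$, minimizers are nonnegative and the cost is strictly convex in $W$. This gives uniqueness.

Put $\varphi=y^*1_{\{|y^*|\le n|z|\}}$, and let $0<\tau<1/n$. Up to an additive constant, $J_T/T-\frac\tau2\langle\|y-\varphi\|^2\rangle$ is $1-\tau$ times the mean cost with data $\alpha/(1-\tau)$ and $(z-\tau\varphi)/(1-\tau)$. This desired state satisfies the sign condition.

Let $y_\tau$ minimize $E(y)-\frac\tau2\|y-\varphi\|^2$ on $\mathcal Y$. Applying Theorem 1 to both problems and using $E(y_\tau)\ge S_0$, we obtain

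$$\limsup_{\nu\to0}\limsup_{T\to\infty}\langle\|y-\varphi\|^2\rangle\le\|y_\tau-\varphi\|^2 .$$

As $\tau\to0$, compactness and uniqueness give $y_\tau\to y^*$. Finally, let $n\to\infty$. ∎

## 5 Non-optimality of steady controls

**Theorem 2.** Let $\Pi$ be a sign pattern other than $(+)$, $(-)$ and $(+,-)$. If $\omega=\Omega$, assume also that $\Pi\ne(-,+)$. For all $\alpha,\nu_0>0$, there are $z_*\in C_c^\infty(\Omega)$ with pattern $\Pi$ and constants $\rho,\Gamma>0$ such that

$$\overline A_\nu\le S_\nu-\Gamma\qquad\text{whenever }\|z-z_*\|<\rho,\quad 0<\nu\le\nu_0,\quad y_0\in L^\infty(\Omega).$$

This bound is achieved by time-periodic controls.

**Definition 5.** A function $\zeta\in C_c^\infty(\Omega)$ *rewards oscillation* if, for all small $\nu$, there are processes $(y_\nu,u_\nu)$ on $(0,\infty)$ such that $u_\nu$ is bounded and time-periodic, $y_\nu$ is bounded uniformly in $\nu$, and

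$$\limsup_{\nu\to0}\limsup_{T\to\infty}\langle I_\zeta(y_\nu,u_\nu)\rangle<i_0(\zeta).$$

**Lemma 6.** If $\omega\ne\Omega$, some $\zeta$ with pattern $(-,+)$ rewards oscillation.

*Proof.* By reflection, assume $d<b$. Choose a unimodal $\psi\in C_c^\infty(d,b)$ with $\psi\ge0$ and $\int\psi=1$. Put $\zeta=-M\psi'$ with $M>\frac12\int_\omega(x-c)^2dx$. By (P2), every limit profile is constant on $(d,b)$. Hence $i_0(\zeta)\ge0$.

Write $\xi=x-c$. Let $\beta$ be $\tau$-periodic, equal to $1$ on $[0,1]$ and to $0$ on $(1,\tau)$. Take $u=\beta(t)\xi1_\omega$ and $y(0)=0$.

For $0<\eta\le1$, the function $Y=\frac12(\xi+\sqrt{\xi^2+\eta^2})$ satisfies $YY'>\xi_+$ on $[a,b]$. It is therefore a supersolution for small $\nu$, and

$$0\le y\le Y\le\xi_++\eta\qquad\text{for all times.} \tag{9}$$

Consider any one period, relabelled as $[0,\tau]$. There is a potential $\phi$ with $\phi_x=y$, $\phi(0,a)=0$ and

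$$\phi_t+\tfrac12\phi_x^2-\nu\phi_{xx}=\tfrac12\beta\min(\xi_+,d-c)^2,\qquad\phi_x(t,a)=\phi_x(t,b)=0 .$$

By (9), $0\le\phi(0,\cdot)\le\frac12\xi_+^2+\eta(b-a)$.

Choose a function $\varrho$ that equals $\xi_+$ from $a$ to beyond $\operatorname{supp}\psi$, is smooth for $x>c$, and satisfies $0\le\varrho'\le1$ and $\varrho'(b)=0$. Let $g$ solve

$$g'+g^2=\Big(\frac{d-c}{b-c}\Big)^2\beta,\qquad g(0)=0 .$$

Direct substitution shows that the outer functions below are a subsolution and a supersolution of the Neumann problem. Therefore

$$\tfrac12g(t)\varrho^2-C\nu t\le\phi\le\tfrac12\min(1,1/t)\,\xi_+^2+\eta(b-a)+\nu t .$$

For $t\ge1$, we have $g=1/(t+t_0)$ with $t_0\ge0$ independent of $\tau$. Hence, for $1\le t\le\tau$,

$$-\int\psi'y=\int\psi''\phi=\frac1t+O(t^{-2}+\eta+\nu t).$$

The interval $[0,1]$ contributes a bounded amount, by (9). Thus

$$-\int_0^\tau\!\!\int\psi'y\ge\log\tau-C-C\tau(\eta+\nu\tau).$$

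Choose $\tau$ large, then $\eta$ small. For all small $\nu$, the right side is at least $1$ in every period. So the long-time mean of $I_\zeta$ is at most $(\frac12\int_\omega\xi^2-M)/\tau<0$. ∎

The next construction uses no uncontrolled region. A steady shock forces equal fluxes on its two sides. A moving shock stores their difference, which allows one side to follow a descent direction that no steady state can follow.

**Lemma 7.** For every $\omega$, including $\omega=\Omega$, some $\zeta$ with pattern $(-,+,-)$ rewards oscillation.

*Proof.* Definition 5 is invariant under a common dilation of $x$ and $t$, with $\nu$, $u$ and $\zeta$ rescaled accordingly. We may therefore assume

$$x_1=c+10,\qquad x_2=x_1+\tfrac18,\qquad x_3=x_2+h,\qquad d=x_3+h,$$

where $h\le\frac12$ is an absolute constant chosen below. Put $k=\sqrt5/2$ and $\mu=19/20$. Let $W^*$ vanish outside $\omega$ and be piecewise linear, with values $\frac12,\frac58,\frac58$ at $x_1,x_2,x_3$. Its slopes are $\frac1{20},1,0,-\frac5{8h}$. Put $(y_1^*,y_2^*,y_3^*)=(1,k,-k)$.

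We first use the measure $\zeta_0=-\mu\delta_{x_1}+k\delta_{x_2}-\frac{5k}{8h}\delta_{x_3}$. The corresponding functional is $I=I_L+I_R$, where

$$I_L=\frac12\int_c^{x_2}W'^2+\mu y_1-ky_2,\qquad I_R=\frac12\int_{x_2}^dW'^2+\frac{5k}{8h}y_3 .$$

The starred data give $I_L^*=-\frac9{40}$ and $I_R^*=-\frac{75}{128h}$. Write $I^*$ for their sum.

*Step 1: the steady minimum.* We prove that $I\ge I^*$ whenever $W\ge0$ is a path, $y_i^2=2W(x_i)$, and (P1)–(P3) hold at the three points. Put $D=W-W^*$ and $D_i=D(x_i)$. If $W(c)=0$, expansion of the square gives

$$I_L-I_L^*=\frac12\int_c^{x_2}D'^2-\frac\mu2(y_1-1)^2+\frac12(y_2-k)^2. \tag{10}$$

Suppose $y_1\ge0$. By (P1), we may truncate $W$ so that $W(c)=0$, without increasing $I_L$. Since $|y_1-1|\le2|D_1|$, (10) gives

$$I_L-I_L^*\ge4(D_2-D_1)^2-2D_1^2\ge-4D_2^2 .$$

Also, $I_L\ge\frac4{81}W(x_2)^2-k\sqrt{2W(x_2)}\ge-C$.

Suppose $y_1<0$, and put $r_i=|y_i|$. There are three cases.

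- If $r_2^2\ge\frac65$ and $y_2>0$, then (P3) gives
$$I_L\ge(r_1^2+r_2^2)^2-r_1-kr_2\ge(r_2^4-kr_2)+(2r_1^2-r_1)\ge-\tfrac18>I_L^* .$$
- If $r_2^2\ge\frac65$ and $y_2<0$, then $I_L\ge(r_1^2-r_2^2)^2-(r_1-r_2)$. This is nonnegative when $r_1\le r_2$. Otherwise it is at least $4(r_1-r_2)^2-(r_1-r_2)\ge-\frac1{16}>I_L^*$.
- If $r_2^2<\frac65$, then $|D_2|>\frac1{40}$ and $I_L\ge(r_1^2-r_2^2)^2-r_1-kr_2\ge-C$.

Altogether, for an absolute constant $C_0\ge1$,

$$I_L-I_L^*\ge-C_0\min(D_2^2,1).$$

If $y_3>0$, then $I_R-I_R^*\ge\frac{75}{128h}$. If $y_3\le0$, then (P2) allows us to assume $W(d)=0$, and

$$I_R-I_R^*=\frac12\int_{x_2}^dD'^2+\frac5{16h}(y_3+k)^2\ge\frac{D_2^2}{4h}.$$

The choice $h=1/(4C_0)$ proves $I\ge I^*$.

*Step 2: smoothing the measure.* Let $\zeta_n$ be mollifications of $\zeta_0$ by nonnegative kernels with shrinking supports. We claim that

$$\liminf_{n\to\infty} i_0(\zeta_n)\ge I^*. \tag{11}$$

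The functional $I_{\zeta_n}$ is an average of the functionals obtained from $I$ by shifting the three evaluation points. If (11) failed, there would be limit profiles and shifts tending to zero with values below $I^*$ by a fixed amount. The paths have a zero, so they are bounded in $H^1$. Along a subsequence, the paths converge uniformly and the three point values converge. Properties (P1)–(P3) at these points pass to the limit. This contradicts Step 1.

*Step 3: an oscillating shock.* On $[c,x_3]$, put $Y=\sqrt{2W^*}$ and $H=\min(Y,1/Y)$. The function $YH$ is linear on $[c,x_1]$ and equals $1$ after $x_1$. For the state $Y+\tau H$, (10) gives

$$I_L-I_L^*=\frac{\tau^2}2\Big(\frac1{10}-\frac{19}{20}+\frac45\Big)+O(\tau^3)=-\frac{\tau^2}{40}+O(\tau^3).$$

Let

$$\tau(t)=\varepsilon\cos\frac t{20},\qquad X(t)=\frac{x_2+x_3}2+\frac{10\varepsilon}k\sin\frac t{20},$$

with $10\varepsilon/k<h/4$. Define $y=Y+\tau(t)H$ for $c<x<X(t)$, $y=-\sqrt{2W^*}$ for $X(t)<x<d$, and $y=0$ elsewhere. The states at the jump are $k+\tau/k$ and $-k$. Their mean is $\tau/(2k)=X'$, which is the Rankine–Hugoniot condition.

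Away from the jump, put

$$u=y_t+yy_x=\tau'H1_{\{c<x<X\}}+(y^2/2)_x .$$

In $\|u\|^2$, the cross term is $\tau'$ times a polynomial in $\tau$, because $(y^2/2)_x=0$ on $(x_2,x_3)$ away from the jump. So it has zero mean. Since $\int_c^{x_3}H^2\le11$, the mean of $I_{\zeta_0}(y,u)$ over a period is at most

$$I^*-\frac{\varepsilon^2}{80}+\frac{11\varepsilon^2}{1600}+O(\varepsilon^3).$$

Fix $\varepsilon$ so small that this is less than $I^*$.

*Step 4: restoring the viscosity.* Cut off the two one-sided profiles near $c$ and $d$, and mollify them in $x$. They become smooth, vanish near the endpoints of $\omega$, and remain constant in $x$ near the range of $X$. The state changes uniformly by an arbitrarily small amount. The same is true of the control in $L^2$, because $y^2$ was linear in $x$ near $c$ and $d$. Thus the strict inequality persists.

Let $\chi(x)$ be a smooth cutoff supported where the profiles are constant, and equal to $1$ near the range of $X$. With $B=k+X'$, define

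$$y_\nu=y+\chi B\Big(\operatorname{sgn}(x-X)-\tanh\frac{B(x-X)}{2\nu}\Big).$$

Where $\chi=1$, this equals $X'-B\tanh\vartheta$, with $\vartheta=B(x-X)/(2\nu)$. The terms of order $1/\nu$ in (2) cancel, leaving the control

$$X''-B'(\tanh\vartheta+\vartheta\operatorname{sech}^2\vartheta).$$

Elsewhere the correction is exponentially small, together with its derivatives. Hence $y_\nu$ is smooth and periodic, and its control $u_\nu$ is supported in $\omega$. Both are bounded uniformly in $\nu$, and $(y_\nu,u_\nu)\to(y,u)$ a.e.

Near the three points $x_i$, the function $y$ is continuous in $x$, uniformly in $t$. By dominated convergence and (11), $\zeta_n$ rewards oscillation for large $n$. ∎

*Proof of Theorem 2.* Let $\zeta$ reward oscillation, and let $\Lambda>0$. If $(\hat y,\hat u)$ is a process with viscosity $\nu/\Lambda$, then

$$y(t,x)=\Lambda\hat y(\Lambda t,x),\qquad u(t,x)=\Lambda^2\hat u(\Lambda t,x)$$

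is a process with viscosity $\nu$. For $z=\alpha\Lambda^3\zeta$, its instantaneous cost is

$$\tfrac12\|z\|^2+\alpha\Lambda^4I_\zeta(\hat y,\hat u)+\tfrac12\Lambda^2\|\hat y\|^2 .$$

By Lemmas 1 and 3, there are $c_1,C>0$ such that periodic controls give

$$S_\nu-\overline A_\nu\ge c_1\Lambda^4-C\Lambda^2$$

whenever $\nu/\Lambda$ is sufficiently small. A large $\Lambda$ therefore gives a positive gap for all $\nu\le\nu_0$. By Lipschitz dependence on $z$ and the bound $S_\nu\le\frac12\|z\|^2$, a uniform gap persists on an $L^2$ ball, with the same controls.

If $\omega\ne\Omega$, the pattern $\Pi$ contains $(-,+)$ as a consecutive block, and we use Lemma 6. If $\omega=\Omega$, it contains $(-,+,-)$ or $(+,-,+)$, and we use Lemma 7 or its reflection. Adding small smooth bumps near $a$ and $b$ produces exactly the pattern $\Pi$ inside the ball. ∎

**Corollary 2.** In the setting of Theorem 2, let $\mathcal M_\nu$ be the set of all steady processes. Measure distances by the norm $(\|y\|^2+\alpha\|u\|^2)^{1/2}$. Then optimal processes satisfy

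$$\liminf_{T\to\infty}\big\langle\operatorname{dist}\big((y(t),u(t)),\mathcal M_\nu\big)^2\big\rangle\ge\frac{\Gamma^2}{\|z\|^2}.$$

*Proof.* The triangle inequality gives $\sqrt{2S_\nu}\le\sqrt{2J_T/T}+\langle\operatorname{dist}^2\rangle^{1/2}$. Moreover, $\sqrt{2S_\nu}-\sqrt{2\overline A_\nu}\ge\Gamma/\|z\|$, because both square roots are at most $\|z\|$. ∎

## 6 Examples

We apply Theorem 1 to the nonzero desired states used in [6], with $\Omega=(0,1)$. The statements concern the limit $T\to\infty$ followed by $\nu\to0$. They are not error bounds for the particular values of $T$ and $\nu$ used there.

**Example 1.** Let $z=1_{(0,1/2]}$, with $\omega=(\frac14,\frac34)$ or $\omega=\Omega$, as in Examples 2 and 3 of [6]. Since $z\ge0$, we may take $s=1$ in (3). The limiting optimal mean cost is then the value of a convex problem in one variable:

$$\frac14+\min\Big\{\int_0^1\Big(\frac\alpha2W'^2+W\Big)dx-\int_0^{1/2}\sqrt{2W}\,dx:\ W\ge0\text{ a path},\ W(0)=0\Big\}.$$

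**Example 2.** Let $z=e^{-x}\sin2\pi x$, as in Example 4 of [6]. Its pattern is $(+,-)$. The limiting optimal mean cost is the least of the three values in (3) with $s=0,\frac12,1$.

## 7 Conclusions

For time-independent desired states that never pass from negative to positive values, steady controls of Burgers' equation are optimal in the long-time, small-viscosity limit, without any smallness assumption. For a control interval smaller than the domain, no other finite sign pattern guarantees this. With control everywhere, every pattern with at least two sign changes admits a counterexample, and the failure persists on an open set of desired states.

We have not decided the pattern $(-,+)$ for $\omega=\Omega$. We also do not claim that steady controls are exactly optimal at a fixed positive viscosity under the sign condition.
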